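\documentclass[letterpaper,draftclsnofoot,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bF}{\bar{F}}

\begin{document}

\title{On the Second-Order Throughput of Arbitrary Codes over Channels that Wear Out or Die}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies how much of an ordered data stream can be delivered, without feedback, before a noisy binary-input channel fails. The channel either wears out after a random number of ones or dies after a random number of uses. Earlier bounds for these models concern sequences of block codes, whereas here every encoder and decoder is allowed. We assume that the lifetime is of order $n$, with a limiting density and an exponential tail, and that $n^\alpha$ channel uses are available for some $\alpha>4/3$. The alive channel has positive dispersion, and either has finite likelihood-ratio moments (if it wears out) or is finite and symmetric (if it dies). We show that the maximum expected log-volume falls short of capacity times mean lifetime by a term of exact order $n^{2/3}$. The constant is determined for on-off Gaussian and Poisson channels that wear out and for the binary erasure channel that dies. It is attained by a tree code whose gap to capacity is proportional to the cube root of the hazard rate. For the remaining channels the constant is determined within an explicit single-letter factor. The converse also gives the exact asymptotics near capacity of the minimum mean in-order delay, over all codes, on the binary erasure channel without feedback.
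\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Reliability theory describes a component by its hazard rate, and finite blocklength information theory describes a channel by its capacity and dispersion \cite{PPV,KV}. A transmitter whose light source may burn out needs both descriptions. If it signals close to capacity, the receiver lags far behind it, and much undecoded data is lost at failure. If it keeps that lag short, it spends the life of the source on redundancy.

Varshney, Mitter, and Goyal \cite{VMG} posed this problem for channels that \emph{die}, where failure does not depend on the signal; see also \cite{ZZC} for an outage formulation. Wu, Varshney, and Tan \cite{WVT} posed it for channels that \emph{wear out}, where each transmitted one may cause damage. Both \cite{VMG} and \cite{WVT} cut the stream into separately coded blocks and optimize the blocks by dynamic programming. The converse in \cite{WVT} also assumes this architecture. As Table~\ref{tab:classes} indicates, here we remove that assumption and ask what the channel itself permits.

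\begin{table}[h]
\centering
\caption{Bounds on Expected Transmission Volume}
\begin{tabular}{|c|c|c|}
\hline
 & {\bf channels that die} & {\bf channels that wear out}\\ \hline
{\bf sequences of block codes} & \cite{VMG} & \cite{WVT}\\ \hline
{\bf arbitrary codes} & Theorems \ref{thm:ach} and \ref{thm:conv} & Theorems \ref{thm:ach} and \ref{thm:conv}\\ \hline
\end{tabular}
\label{tab:classes}
\end{table}

For example, consider on-off signaling in Gaussian or Poisson noise, with a source that survives $T$ pulses. Suppose that $T/n$ has limiting density $f$ and survival function $\bF$, and that $n^\alpha$ time slots are available, $\alpha>4/3$. Under the regularity conditions of Section~\ref{sec:model}, we prove that the largest expected number of nats delivered correctly and in order is
\begin{equation}\label{eq:main}
C\,\E T-\frac32\,(C\rho)^{1/3}\,n^{2/3}\int_0^\infty f(x)^{1/3}\bF(x)^{2/3}\,dx+o(n^{2/3}),
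\end{equation}
where $C$ and $\rho$ are the capacity and dispersion per pulse. The expansion is the same for every fixed error probability. It covers the damage model of \cite{WVT} when the threshold is fixed and the damage probability tends to zero. We also obtain the following.
\begin{enumerate}
\item Formula \eqref{eq:main} holds for the binary erasure channel (BEC) that dies. For every channel in our model the order $n^{2/3}$ is correct, and the constant is correct within a factor $\kappa^{1/3}$, where $\kappa\in(0,1]$ is a single-letter quantity. For the binary symmetric channel (BSC) used in \cite{WVT} this factor exceeds $0.8$, but we do not determine the exact constant.
\item On a BEC with erasure probability $\varepsilon$ that never fails, the least mean in-order delay of any code without feedback is asymptotic to $\varepsilon(1-\varepsilon)/[2(1-\varepsilon-R)^2]$ as the rate $R$ increases to $1-\varepsilon$.
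\item If $\kappa=1$ and the channel survives at least one damage event, then damage count feedback strictly improves the second-order term.
\end{enumerate}

The achievability scheme is built from known parts. Random tree codes are classical \cite{Forney}. Pulse position modulation attains capacity per unit cost \cite{Verdu}, and Sahai \cite{SahaiPPM} gave a sequential version. Karzand \emph{et al.}\ \cite{KLCM} analyzed the in-order delay of an erasure tree code through the busy periods of a queue, and found numerically that evenly spread parity is best within their family. Lee, Tan, and Khisti \cite{LTK1} gave achievability results for streaming under an average delay constraint.

The main contribution is the converse. The streaming converses of Pinsker \cite{Pinsker} and Sahai \cite{SahaiDelay} determine error exponents at large delays, and that of Lee, Tan, and Khisti \cite{LTK2} determines a moderate deviations constant. Joshi, Kochman, and Wornell \cite{JKW} optimize a delay exponent within a class of linear codes. These results concern rare long delays, whereas \eqref{eq:main} depends on the mean of the typical delay. We bound that mean in two steps. First, the decodable prefix is essentially no longer than the dual total correlation \cite{Han} of the channel outputs. Second, the resulting loss is bounded through an extremal property of the running maximum of a random walk.

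Section~\ref{sec:model} gives the model. Section~\ref{sec:ach} treats achievability and feedback, and Section~\ref{sec:conv} treats the converse and in-order delay. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:con} lists what remains open. The lemmas are proved in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Channel Failure Model}\label{sec:model}
While alive, the channel is memoryless with input alphabet $\{0,1\}$ and output laws $W_0,W_1$. Write $W_q=(1-q)W_0+qW_1$. Logarithms are natural, and $c$ denotes positive constants that do not depend on $n$ or on the code. We consider two failure modes, each with a set of \emph{wearing} inputs and a reference output law $Q$.
\begin{itemize}
\item[(W)] \emph{The channel wears out.} Only the input $1$ is wearing, and $Q=W_0$. The laws $W_0,W_1$ are mutually absolutely continuous, and $\int(dW_1/dW_0)^a\,dW_0<\infty$ for every real $a$.
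\item[(D)] \emph{The channel dies.} Both inputs are wearing, and $Q=W_{1/2}$. The output alphabet is finite, and some involution of it exchanges $W_0$ and $W_1$.
\end{itemize}
Mode (W) includes finite channels with positive transition probabilities, Gaussian channels, and Poisson channels with dark current.

Let $\xi(x,y)=\log\frac{dW_x}{dQ}(y)$. This vanishes if $x$ is not wearing. If $x$ is wearing and $Y\sim W_x$, the law of $\xi(x,Y)$ does not depend on $x$. Its mean $C$ is the capacity per wearing symbol \cite{Verdu}, and its variance $\rho$ is the corresponding dispersion. We assume $\rho>0$.

The lifetime $T$ is a nonnegative integer, independent of the data and the noise. From the $(T+1)$th wearing symbol onward, the channel outputs only a special symbol ``?''. The law of $T$ depends on a scale parameter $n\to\infty$. We assume that
\begin{equation}\label{eq:life}
n\Pr[T=\lfloor nx\rfloor]\to f(x),\qquad \Pr[T>nx]\le c_1e^{-c_2x}\qquad(x>0),
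\end{equation}
where $f$ is a continuous, strictly positive probability density on $(0,\infty)$ and the convergence is uniform on compact sets. Put $\bF(x)=\int_x^\infty f$ and
\begin{equation}
\Theta_f=\int_0^\infty f(x)^{1/3}\bF(x)^{2/3}\,dx,
\end{equation}
which is finite by H\"older's inequality. In \cite{WVT}, each one causes damage with probability $\gamma$, and failure occurs when the damage exceeds $S$. For fixed $S$ and $\gamma=1/n$, the lifetime is negative binomial and \eqref{eq:life} holds with $f(x)=x^Se^{-x}/S!$.

The communication system is defined as follows.
\begin{itemize}
\item The stream $B=(B_1,B_2,\ldots)$ consists of independent uniform bits. An encoder is any measurable map from $B$ to $X^N\in\{0,1\}^N$, where $N=\lfloor n^\alpha\rfloor$ and $\alpha>4/3$ is fixed.
\item A decoder maps the $N$ outputs to a finite binary string $\hat B$. The error probability is $P_{\mathrm e}=\Pr[\hat B\text{ is not a prefix of }B]$.
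\item The expected log-volume is $V=\E\big[|\hat B|\,1\{\hat B\text{ is a prefix of }B\}\big]\log2$. Its supremum over codes with $P_{\mathrm e}\le\eta$ is $V^*(n,\eta)$.
\end{itemize}
These assumptions are in force throughout. Unlike the volume in \cite{WVT}, $V$ gives no credit for wrongly decoded data, and $\eta$ applies to the whole transmission. Some deadline is needed in mode (W), because the position of the fatal pulse can itself convey about $\log N$ nats.

Let $L$ be the length of the longest common prefix of $\hat B$ and $B$. Then $V\le\E L\log2$, and the converse will bound this larger quantity.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Achievability Bound}\label{sec:ach}
\subsection{Tree Codes Matched to the Hazard Rate}
We transmit in frames that contain one wearing symbol each. In mode (D) a random frame is one uniform bit. In mode (W) it consists of $m=\lceil n^{(3\alpha-2)/6}\rceil$ symbols with a single one in a uniform position. Thus $m\gg n^{1/3}$, and $N/m$ exceeds $n$ by a power of $n$.

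Fix a schedule $\theta_1,\theta_2,\ldots$ of gaps to capacity, and let
\[
a_k=\Big\lfloor\frac1{\log2}\sum_{i\le k}(C-\theta_i)\Big\rfloor .
\]
Draw a table with an independent random frame for each index $k$ and each finite binary string. The $k$th transmitted frame is the entry for $(k,B^{a_k})$.

Suppose that $k$ complete frames have been received. For a string $u$ of length $a_j$, let $\iota_l(u)$ be the information density between the entry for $(l,u^{a_l})$ and the $l$th received frame, and put $\Sigma_i(u)=\sum_{l\le i}(\iota_l(u)-C+\theta_l)$. Given a threshold $\beta$, call a triple $(i,j,u)$ with $0\le i\le j\le k$ \emph{accepted} if
\begin{equation}\label{eq:accept}
\Sigma_j(u)-\Sigma_l(u)\ge\beta+4\log(k-l)\qquad\text{for all }0\le l<i.
\end{equation}
The decoder outputs $u^{a_i}$ for an accepted triple with the largest $i$.

\begin{lemma}\label{lm:tree}
Let all $n^{1/3}\theta_i$ lie between two fixed positive constants, and let $1\le\beta\le n^{1/4}$. For large $n$ the following hold on average over the table.
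\begin{enumerate}
\item[(a)] For each $l<k$, the probability that some accepted triple has $i>l$, with $u^{a_l}$ a prefix of $B$ but $u^{a_{l+1}}$ not, is at most $2e^{-\beta}(k-l)^{-3}$. This holds even if the encoder used a different schedule.
\item[(b)] The true stream yields an accepted triple with $i=k-w_k$, where $\E w_k\le cn^{2/3}$. If $k/n^{2/3}\to\infty$, and $n^{1/3}\theta_{k-w}\to d$ uniformly on every range $0\le w\le O(n^{2/3})$, then $n^{-2/3}\E w_k\to\rho/(2d^2)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

\begin{theorem}\label{thm:ach}
Uniformly for $\eta\ge\exp(-n^{1/5})$,
\begin{equation}
V^*(n,\eta)\ge C\,\E T-\tfrac32(C\rho)^{1/3}\Theta_f\,n^{2/3}-o(n^{2/3}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $\beta=n^{1/4}$ and $\theta_i=n^{-1/3}d(i/n)$, where $d$ is continuous and lies between two positive constants. The decoder receives $T$ complete frames unless the deadline intervenes, which by \eqref{eq:life} changes the volume by $o(1)$. Lemma~\ref{lm:tree}(a) gives an average error probability of at most $3e^{-\beta}$. By Lemma~\ref{lm:tree}(b) and \eqref{eq:life}, the average volume is at least
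\begin{equation}\label{eq:achloss}
C\,\E T-\E\sum_{i\le T}\theta_i-C\,\E w_T-O(1)
=C\,\E T-n^{2/3}\int_0^\infty\Big(\bF d+\frac{C\rho f}{2d^2}\Big)dx-o(n^{2/3}).
\end{equation}
Choose a table for which $V-(CN/\eta)P_{\mathrm e}$ is at least its average. That average is positive and is within $o(1)$ of the average volume. Since $V\le CN$, this table has $P_{\mathrm e}\le\eta$ and attains \eqref{eq:achloss}.

The integrand is minimized by $d^*=(C\rho f/\bF)^{1/3}$, where it equals $\frac32(C\rho f)^{1/3}\bF^{2/3}$. Take for $d$ the function $d^*$ clipped to $[1/A,A]$, and let $A\to\infty$. The integrand exceeds its minimum by at most $\bF+C\rho f/2$, so dominated convergence completes the proof.
\end{IEEEproof}

\subsection{Damage Count Feedback}
In \cite{WVT} it is shown that damage count feedback leaves unchanged the probability of completing a given sequence of codes. An encoder can nevertheless use the feedback to change its rate, because little redundancy is needed while the next damage event cannot be fatal.

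\begin{corollary}\label{cor:fb}
In the damage model of \cite{WVT}, fix $S\ge1$, let $\gamma=1/n$, and let the encoder learn the damage count causally. For $\eta\ge\exp(-n^{1/5})$, the log-volume $C\,\E T-\frac32(C\rho)^{1/3}n^{2/3}-o(n^{2/3})$ is achievable.
\end{corollary}
\begin{IEEEproof}
Let the $S$th damage event occur in frame $\sigma$. Use $\theta_i=\epsilon n^{-1/3}$ for $i\le\sigma$ and $\theta_i=(C\rho/n)^{1/3}$ afterward. The decoder tries every value of $\sigma$ with $\beta=n^{1/4}$ and outputs the longest result. By Lemma~\ref{lm:tree}(a), its average error probability is at most $3Ne^{-\beta}$. The pair $(\sigma,T)$ is independent of the table, the data, and the noise, and $(T-\sigma)/n$ is asymptotically exponential with mean one. The loss on the left of \eqref{eq:achloss} is therefore $\big(\epsilon S+\frac32(C\rho)^{1/3}+o(1)\big)n^{2/3}$. Choose a table as before and let $\epsilon\downarrow0$.
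\end{IEEEproof}

For $S\ge1$ we have $\bF(x)=e^{-x}\sum_{j\le S}x^j/j!>f(x)$, so $\Theta_f>1$. Hence feedback gives a strict gain of order $n^{2/3}$ whenever Theorem~\ref{thm:ach} is tight.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Converse Bound}\label{sec:conv}
The converse involves one further channel parameter.

\begin{definition}\label{def:kappa}
For $0<q<1$, let $X\sim\mathrm{Bernoulli}(q)$, $Y\sim W_X$, and $\imath_q(x,y)=\log\frac{dW_x}{dW_q}(y)$. Put
\[
I(q)=\E\,\imath_q(X,Y),\qquad v(q)=\E\Cov\big(\imath_q(X,Y),\xi(X,Y)\,\big|\,X\big),
\]
and let both be zero at $q=0,1$. Define $\kappa$ as the largest number in $[0,1]$ such that $I(q)/C\ge\kappa\,v(q)/\rho$ for all $q$.
\end{definition}

These two functions play the roles of the ordinary and generalized extrinsic information transfer kernels \cite{MMRU}.

Fix any code. Extend every codeword by ones after time $N$, and let $Y_1,Y_2,\ldots$ be the outputs of a channel that never fails. Let $\tau_k+1$ be the position of the $(k+1)$th wearing symbol, so that $\tau_k\le N+k$, and put $\tau=\tau_T$. We give the decoder $(\tau,Y^\tau)$, which determines its actual observation. In mode (D) we have $\tau_k=k$, and everything below also applies to infinite codewords with no deadline. All error terms are uniform over codes.

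\subsection{Upper Bound on Transmission Volume}
We first introduce side information that removes small ambiguities from decoding. Let $\Delta=\lceil n^{3/5}\rceil$, $\Lambda=n^{1/5}$, and $r=\lceil3\Lambda\rceil$. Divide strings into segments of $\Delta$ bits. Let $\Phi$ be a uniformly random function from strings of length less than $n\Delta$ to $\{0,1\}^r$. A string of at most $n$ segments is \emph{valid} if, in each segment, the last $r$ bits equal $\Phi$ applied to all the bits of the string that precede them.

Draw $B$ uniformly subject to its first $n$ segments being valid. After averaging over $\Phi$, the stream is still uniform, so the performance of the code is unchanged. Given $(B,T,Y^\infty)$, the values of $\Phi$ at strings that are not prefixes of $B$ are independent and uniform. For $s\le\tau$, define
\[
q_s=\Pr\big[X_s=1\,\big|\,\Phi,\tau,(Y_t)_{t\le\tau,\,t\ne s}\big].
\]

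\begin{lemma}\label{lm:dtc}
Every code satisfies
\begin{equation}\label{eq:dtc}
\E L\log2\le I(B;Y^\tau|\tau,\Phi)-\E\sum_{s\le\tau}I(q_s)+O(n^{3/5}\log n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dtc}.
\end{IEEEproof}

The difference on the right is the conditional dual total correlation of the outputs. Informally, information that one output carries and the others cannot confirm does not contribute to a long correct prefix.

Let $\xi_k$ be the value of $\xi(X_s,Y_s)$ at the $k$th wearing symbol, and let $Z_k=\xi_1+\cdots+\xi_k$. Let $\omega$ consist of $B$, $\Phi$, and the outputs at non-wearing positions. The $\xi_k$ are i.i.d.\ and independent of $(\omega,T)$. For each $k$ with $\Pr[T=k]>0$, define
\begin{equation}
M_k=\log\frac{dP_{Y^t|\tau=t,\Phi}}{dQ^t}(Y^t)\bigg|_{t=\tau_k},\qquad J_k=Z_k-M_k,\qquad\Gamma_k=\Cov(J_k,Z_k).
\end{equation}
Here $J_k$ is the information density of the code, and $M_k$ is the redundancy it has spent.

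\begin{lemma}\label{lm:red}
Fix $0<x_0<\cdots<x_p$ and let $k_i=\lfloor nx_i\rfloor$. For large $n$ the following hold.
\begin{enumerate}
\item[(a)] $M_k$ is a square-integrable function of $(\omega,\xi^k)$, and $J_k$ is nondecreasing in each $\xi_s$.
\item[(b)] $I(B;Y^\tau|\tau,\Phi)=C\,\E T-\E M_T\le C\,\E T$, and $\E\sum_{s\le\tau}v(q_s)=\E\Gamma_T$.
\item[(c)] For $k_0\le k\le k'\le k_p$, we have $\E\Var(M_{k'}|\omega,\xi^k)\le c(k'-k)$ and $\E(M_k-M_{k'})^+=O(\log n)$.
\item[(d)] $\E M_T\ge\sum_{i=1}^p\Pr[T\ge k_i]\,\E(M_{k_i}-M_{k_{i-1}})-O(\log n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:red}.
\end{IEEEproof}

By (a), each $\Cov(J_k,\xi_s)$ is nonnegative, and so is $\Gamma_k$. Combining (b) with \eqref{eq:dtc} and Definition~\ref{def:kappa} gives
\begin{equation}\label{eq:loss}
C\,\E T-\E L\log2\ge\E M_T+\frac{\kappa C}{\rho}\,\E\Gamma_T-o(n^{2/3}).
\end{equation}

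\subsection{An Extremal Property of the Running Maximum}
It remains to show that the two terms in \eqref{eq:loss} cannot both be small. For a tree code, the redundancy behaves like the running maximum of a random walk. If the walk has drift $\delta$ and unit variance, the covariance in question is the mean time since the last maximum, which is about $1/(2\delta^2)$. The next lemma shows that no process with the same monotonicity properties does asymptotically better.

\begin{lemma}\label{lm:gauss}
Let $\zeta_1,\ldots,\zeta_\ell$ be i.i.d.\ Gaussian with variance one, and let $\mathsf Z_t=\zeta_1+\cdots+\zeta_t$. Let $\mathsf M_t$ be square-integrable functions of $\zeta^t$ such that $0=\mathsf M_0\le\cdots\le\mathsf M_\ell$ almost surely and $\mathsf Z_t-\mathsf M_t$ is nondecreasing in each $\zeta_s$. If $0<\delta\le1$ and $\E\mathsf M_\ell\le\delta\ell$, then, with an absolute constant $c$,
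\begin{equation}\label{eq:gauss}
\sum_{t=0}^{\ell-1}\Cov(\mathsf Z_t-\mathsf M_t,\mathsf Z_t)\ge\frac\ell2\Big(\frac1{\delta^2}-1\Big)-\frac c{\delta^4}-\frac c{\delta^3}\Big(\sqrt\ell+\sqrt{\Var\mathsf M_\ell}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

We need a version for non-Gaussian increments and for processes that are only nearly increasing in time.

\begin{lemma}\label{lm:general}
For each $\delta\in(0,\frac12]$ there are $\ell$ and $b_0$ such that the following holds for all integers $b\ge b_0$. Let $\mathsf Z_i=(\rho b)^{-1/2}\sum_{s\le ib}(\xi_s-C)$. Let $\mathsf M_i$, $0\le i\le\ell$, be square-integrable functions of $\xi^{ib}$ such that $\mathsf M_0=0$ and $\mathsf Z_i-\mathsf M_i$ is nondecreasing in each $\xi_s$. Then
\begin{equation}\label{eq:general}
\frac1\ell\sum_{i=0}^{\ell-1}\Cov(\mathsf Z_i-\mathsf M_i,\mathsf Z_i)+\frac{\E\mathsf M_\ell}{\delta^3\ell}+\mathcal R\ge\frac3{2\delta^2}-2,
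\end{equation}
where
\[
\mathcal R=\frac{\Var\mathsf M_\ell}{\ell}+\frac1{\ell^2}\sum_{i=1}^\ell\Var\mathsf M_i+b^{1/4}\sum_{i=1}^\ell\E(\mathsf M_{i-1}-\mathsf M_i)^+ .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

\begin{theorem}\label{thm:conv}
Every code without feedback, whatever its error probability, satisfies
\begin{equation}
\E L\log2\le C\,\E T-\tfrac32(\kappa C\rho)^{1/3}\Theta_f\,n^{2/3}+o(n^{2/3}),
\end{equation}
where the error term is uniform over codes. In mode (D) no deadline is required.
\end{theorem}
\begin{IEEEproof}
Fix a partition as in Lemma~\ref{lm:red}, one of its cells $[k_{j-1},k_j]$, and numbers $d>0$ and $\delta\in(0,\frac12]$. Take $\ell$ from Lemma~\ref{lm:general}. Put $b=\lceil\delta^2\rho n^{2/3}/d^2\rceil$ and $\theta=\delta\sqrt{\rho/b}$, so that $\theta\le dn^{-1/3}$ and $\theta\sim dn^{-1/3}$.

For a window $[k,k+\ell b]$ inside the cell, apply Lemma~\ref{lm:general} conditionally on $(\omega,\xi^k)$ to $\mathsf M_i=(M_{k+ib}-M_k)/\sqrt{\rho b}$, and take expectations. The expected $i$th covariance is at most $\Gamma_{k+ib}/(\rho b)$, because the omitted terms $\Cov(J_{k+ib},\xi_s)$, $s\le k$, are nonnegative. Lemma~\ref{lm:red}(c) gives $\E\mathcal R\le c+o(1)$, where $c$ does not depend on $\delta$. Multiplying by $\delta^3\ell\sqrt{\rho b}=\delta^2\theta\ell b$, we get, for large $n$,
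\[
\E(M_{k+\ell b}-M_k)+\frac{\theta^3}{\rho^2}\,b\sum_{i=0}^{\ell-1}\Gamma_{k+ib}\ge\Big(\frac32-c\delta^2\Big)\theta\ell b .
\]
Sum over the consecutive windows in the cell that start from $k_{j-1}+t$, and average over the offsets $0\le t<b$. Each $\Gamma_k$ occurs at most once. The increments of $M$ telescope, and by Lemma~\ref{lm:red}(c) the two uncovered ends cost $O(\log n)$. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:cell}
\E(M_{k_j}-M_{k_{j-1}})+\frac{d^3}{\rho^2n}\sum_{k_{j-1}\le k<k_j}\Gamma_k\ge\frac32\,d\,(x_j-x_{j-1})\,n^{2/3}-o(n^{2/3}).
\end{equation}

Fix $\epsilon\in(0,1)$, and let $F_j=(1-\epsilon)\bF(x_j)$ and $f_j=(1-\epsilon)\min_{[x_{j-1},x_j]}f$. For large $n$, \eqref{eq:life} gives $\Pr[T\ge k_j]\ge F_j$, and $\Pr[T=k]\ge f_j/n$ throughout the cell. Use \eqref{eq:cell} with $d=(\kappa C\rho f_j/F_j)^{1/3}$, which is positive by Lemma~\ref{lm:kappa} below. Multiply by $F_j$ and sum over $j$. By Lemma~\ref{lm:red}(c) and (d),
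\[
\E M_T+\frac{\kappa C}\rho\,\E\Gamma_T\ge\frac32(\kappa C\rho)^{1/3}n^{2/3}\sum_{j=1}^pf_j^{1/3}F_j^{2/3}(x_j-x_{j-1})-o(n^{2/3}).
\]
The sum can be made arbitrarily close to $\Theta_f$, and \eqref{eq:loss} completes the proof.
\end{IEEEproof}

\subsection{Channels for which the Bounds Meet}
\begin{lemma}\label{lm:kappa}
We always have $\kappa>0$. Moreover, $\kappa=1$ in the following cases:
\begin{enumerate}
\item[(a)] mode (W), with $W_x=\mathcal N(ax,1)$ and $a>0$;
\item[(b)] mode (W), with $W_x=\mathrm{Poisson}(\lambda_x)$ and $0<\lambda_0<\lambda_1$;
\item[(c)] mode (W), with $W_x=\mathrm{Bernoulli}(p_x)$, $0<p_0<p_1<\frac12$, and $1-2p_1\ge2p_1(1-p_1)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}$;
\item[(d)] mode (D), with a BEC of erasure probability $\varepsilon\in(0,1)$.
\end{enumerate}
For a BSC with crossover probability $\varepsilon\in(0,\frac12)$ in mode (W), $\kappa\ge\lambda/\sinh\lambda$, where $\lambda=\log\frac{1-\varepsilon}\varepsilon$.
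\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:kappa}.
\end{IEEEproof}

Theorems~\ref{thm:ach} and \ref{thm:conv} now give the main result.

\begin{corollary}\label{cor:main}
Under the assumptions of Section~\ref{sec:model}, and uniformly for $\exp(-n^{1/5})\le\eta\le1$, the loss $C\,\E T-V^*(n,\eta)$ is of exact order $n^{2/3}$. If $\kappa=1$, and in particular in cases (a)--(d) of Lemma~\ref{lm:kappa}, then
\begin{equation}
V^*(n,\eta)=C\,\E T-\tfrac32(C\rho)^{1/3}\Theta_f\,n^{2/3}+o(n^{2/3}).
\end{equation}
\end{corollary}

\subsection{In-Order Delay over Channels that Never Fail}
Consider an alive channel as in mode (D) that never fails and has no feedback. Data arrive at $C-\theta$ nats per use, so that $X_t$ may be any function of the first $a_t=\lfloor t(C-\theta)/\log2\rfloor$ bits. At each time $t$ the decoder outputs a string of at most $a_t$ bits, whose longest correct prefix has length $L_t$. Following Little's law, define the mean in-order delay as the mean backlog divided by the rate:
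\[
\frac{\log2}{C-\theta}\,\liminf_{t\to\infty}\frac1t\sum_{s\le t}\E(a_s-L_s).
\]
Let $D^*(\theta)$ be its infimum over all encoders and decoders.

\begin{corollary}\label{cor:delay}
As $\theta\downarrow0$,
\begin{equation}
(\kappa-o(1))\frac\rho{2\theta^2}\le D^*(\theta)\le(1+o(1))\frac\rho{2\theta^2}.
\end{equation}
For the BEC at $R$ bits per use, $D^*\sim\varepsilon(1-\varepsilon)/[2(1-\varepsilon-R)^2]$ as $R\uparrow1-\varepsilon$.
\end{corollary}
\begin{IEEEproof}
Let $n=\lfloor\kappa C\rho/\theta^3\rfloor$, and let $T$ be independent and geometric with parameter $1/n$, so that $\Theta_f=1$. Fix $t$ and condition on $(B^{a_t},Y^t)$. The next $T$ channel uses and the decoder at time $t+T$ form a code for the remaining bits over a channel that dies. Theorem~\ref{thm:conv} gives, uniformly in $t$,
\[
\E(a_{t+T}-L_{t+T})\log2\ge-\theta n+\tfrac32(\kappa C\rho)^{1/3}n^{2/3}-o(n^{2/3})=\frac{\kappa C\rho}{2\theta^2}(1-o(1)).
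\]
Averaging over $t$ gives the lower bound, since $0\le a_s-L_s\le s$ and $T$ has an exponential tail.

For the upper bound, use Lemma~\ref{lm:tree} with $\theta_i=\theta$, $n=\lceil\theta^{-3}\rceil$, and $\beta=1$. An error at index $l$ loses at most $a_t-a_l$ bits, so by part (a) errors add $O(1)$ to the expected backlog. By part (b), $\E(a_t-L_t)\log2\le(1+o(1))C\rho/(2\theta^2)$ uniformly for $t\ge n$. Fatou's lemma yields a single table with the required delay.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical Results}\label{sec:num}
Table~\ref{tab:num} evaluates the coefficient of $\Theta_fn^{2/3}$ in the loss. The last row is the alive channel used in the numerical study of \cite{WVT}. These are asymptotic coefficients, and we make no claim about their accuracy for short lifetimes.

\begin{table}[h]
\centering
\caption{Second-Order Coefficients, in Nats}
\begin{tabular}{|l|c|c|c|c|c|}
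\hline
{\bf alive channel} & {\bf mode} & $C$ & $\rho$ & {\bf converse} & {\bf achievability}\\ \hline
Gaussian, $a=1$ & W & 0.500 & 1.000 & 1.19 & 1.19\\ \hline
Poisson, $\lambda_0=1$, $\lambda_1=2$ & W & 0.386 & 0.961 & 1.08 & 1.08\\ \hline
Bernoulli, $p_0=0.01$, $p_1=0.1$ & W & 0.144 & 0.517 & 0.63 & 0.63\\ \hline
BEC($0.5$) & D & 0.347 & 0.120 & 0.52 & 0.52\\ \hline
BSC($0.11$) & W & 1.631 & 1.712 & 1.70 & 2.11\\ \hline
\end{tabular}
\label{tab:num}
\end{table}

The following comparison with block codes is heuristic. Let $h$ be the hazard rate per wearing symbol and $z_\eta$ the upper $\eta$-quantile of the standard normal law. By the normal approximation, blocks of weight $w$ and error probability $\eta$ lose about $z_\eta\sqrt{\rho/w}+Chw/2$ nats per wearing symbol. The minimum over $w$ is $\frac32(C\rho h)^{1/3}z_\eta^{2/3}$. At the value $\eta=10^{-3}$ used in \cite{WVT}, this is about $2.1$ times the loss of the tree code, although the tree code has vanishing error probability over the entire lifetime.

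%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}\label{sec:con}
For the channels and lifetimes of Section~\ref{sec:model}, every code without feedback loses at least order $n^{2/3}$ nats, and a tree code attains this order. When $\kappa=1$, it is second-order optimal to stay $(C\rho h)^{1/3}$ below capacity when the hazard rate is $h$.

The exact constant remains open when $\kappa<1$. The gap arises only from the single-letter comparison in Definition~\ref{def:kappa}, which concerns symbols that are partly known to the receiver. Superposition codes create such symbols and may therefore improve on tree codes. We have also not treated deadlines proportional to the lifetime, or lifetimes that concentrate, as happens when $S\to\infty$ with $\gamma$ fixed.

%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices
\section{Proof of Lemma \ref{lm:tree}}\label{app:tree}
(a) Fix $l<j\le k$. At most $2^{a_j-a_l}\le2\exp\sum_{l<s\le j}(C-\theta_s)$ strings $u$ are of the stated kind. Their frames $l+1,\ldots,j$ are indexed by strings that are not prefixes of $B$, so they are independent of the output. Hence $\E\exp\sum_{l<s\le j}\iota_s(u)\le1$. By Markov's inequality, the probability that one of these strings satisfies \eqref{eq:accept} is at most $2e^{-\beta}(k-l)^{-4}$. There are $k-l$ choices of $j$.

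(b) In mode (D) the information density $\iota$ of a transmitted frame has the law of $\xi$. In mode (W), with the pulse in position one,
\[
\iota=\xi(1,Y_1)-\log\Big(\frac1m\sum_{s\le m}e^{\xi(1,Y_s)}\Big).
\]
The mean of the logarithm is a divergence, so it is nonnegative, and it is at most $c/m$ by Jensen's inequality. Thus $\E\iota=C-o(n^{-1/3})$. Also $\E e^{-\iota}\le1$, and convexity of $x\mapsto1/x$ gives $\E e^\iota\le c$. The logarithm tends to zero by the law of large numbers, so $\Var\iota\to\rho$.

Let $R_w=\Sigma_{k-w}(B)-\Sigma_k(B)$ for $0\le w\le k$. Let $w_k$ be the largest $w$ with $R_w>\max R-\beta-4\log(w+1)$. If $k-j$ maximizes $R$, then $(k-w_k,j,B^{a_j})$ is accepted.

The increments of $R$ are independent, with means $-\theta_s+o(n^{-1/3})$ and uniformly bounded exponential moments. For $w\ge n^{2/3}$ we have $\beta+4\log(w+1)=o(wn^{-1/3})$. Since $\max R\ge0$, the exponential maximal inequality, with exponent a small multiple of $n^{-1/3}$, gives $\Pr[w_k\ge xn^{2/3}]\le e^{-cx}$ for $x\ge1$. This proves the first claim and uniform integrability.

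Under the further hypotheses, Donsker's theorem shows that $n^{-1/3}R_{\lfloor tn^{2/3}\rfloor}$ converges to a Brownian motion with variance $\rho$ and drift $-d$. This process has a unique maximizer, so the tail bound implies that $n^{-2/3}w_k$ converges to the maximizer in law. The maximizer has the same law as the time spent above zero, by the Brownian limit of Sparre Andersen's equivalence principle \cite[Sec.~XII.8]{Feller}. Its mean is therefore $\int_0^\infty\Pr[\mathcal N(0,\rho t)>td]\,dt=\rho/(2d^2)$.

\section{Proof of Lemma \ref{lm:dtc}}\label{app:dtc}
We construct a prefix $U$ of $B$ that is nearly as long as $L$ and depends little on any single output. Let $\cO=(\tau,Y^\tau)$, and for $s\le\tau$ let $\cO_s$ be $\cO$ with $Y_s$ omitted. Define
\[
h_j=-\log P(B^{j\Delta}|\cO),\qquad\Psi=\max_{0\le j\le n}\,(j-h_j/\Lambda)\in[0,n].
\]
Define $h_{j,s}$ and $\Psi_s$ in the same way from $\cO_s$. These posteriors are not conditioned on $\Phi$. We call a quantity \emph{negligible} if it is smaller than every power of $1/n$.

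\emph{Step 1: length.} The decoder's guess is a function of $\cO$, so $\Pr[L\ge j\Delta,\ h_j>\Lambda]\le e^{-\Lambda}$. Hence $\E\Psi\ge\E\min\{L/\Delta,n\}-3$ for large $n$. Changing measure to $Q^t$ for each value $t\le N+k$ of $\tau$ gives
\[
\Pr[L\ge k]\le\Pr[T>k]+\Pr[Z_T>k/2]+(N+k+1)e^{k/2}2^{-k}.
\]
Since $\E Z_T^2=O(n^2)$, summing over $k>n\Delta$ gives $\E(L-n\Delta)^+=O(n/\Delta)$. Therefore
\begin{equation}\label{eq:length}
\E L\le\Delta\,\E\Psi+O(\Delta).
\end{equation}

\emph{Step 2: stability.} Condition on $\tau$ and fix $s\le\tau$. The sequence $p_j=\Pr[X_s=1|\cO_s,B^{j\Delta}]$ is a martingale in $j$. Given $(B,\cO_s)$, the output $Y_s$ has law $W_{X_s}$. By Bayes' rule, $h_{j,s}-h_j=\log\frac{dW_{p_j}}{dW_{p_0}}(Y_s)$. Hence
\[
|\Psi-\Psi_s|\le\frac{2\chi_s}\Lambda,\qquad\chi_s=\max_j\Big|\log\frac{dW_{p_j}}{dQ}(Y_s)\Big| .
\]
In mode (W), apply $|\log(1-p+pe^z)|\le\min\{|z|,pe^{|z|}\}$ with $z=\xi(1,Y_s)$. The first bound shows that $\chi_s$ has a uniform exponential tail. The second, with Doob's inequality, gives $\E[\chi_s^2|\tau]\le c\Pr[X_s=1|\tau]$.

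In mode (D), write $P_j(1)=p_j$ and $P_j(0)=1-p_j$. Then $cP_j(X_s)\le\frac{dW_{p_j}}{dQ}(Y_s)\le2$. Stopping the martingale $P_j(x)$ when it first falls below $u$ gives $\Pr[X_s=x,\ \min_jP_j(x)<u\,|\,\tau]\le u$. So $\chi_s$ again has a uniform exponential tail, and here $\tau=T$. In both modes,
\begin{equation}\label{eq:stable}
\E\sum_{s\le\tau}(\Psi-\Psi_s)^2\le\frac{c\,\E T}{\Lambda^2}=O(n^{3/5}).
\end{equation}

\emph{Step 3: decoding.} Call a string $u$ of $j\le n$ segments \emph{plausible} if it is valid, has positive posterior probability given $\cO$, and satisfies
\[
\Pr[B^{j\Delta}=u\,|\,B^{i\Delta}=u^{i\Delta},\cO]\ge e^{-\Lambda(j-i)}\qquad\text{for all }0\le i<j.
\]
If $j$ attains the maximum in $\Psi$, then $B^{j\Delta}$ is plausible and $j\ge\Psi$.

Among strings of $j$ segments that first differ from $B$ in segment $i+1$, at most $e^{\Lambda(j-i)}$ satisfy the displayed inequality. Given $(B,T,Y^\infty)$, each is valid with probability at most $2^{-r(j-i)}\le e^{-2\Lambda(j-i)}$. So, except with conditional probability $n^2e^{-\Lambda}$, every plausible string is a prefix of $B$. In that case a search over plausible strings recovers from $(\cO,\Phi)$ both the number $\Psi$ and at least $\Psi$ segments of $B$. The same argument applies to $\cO_s$ and $\Psi_s$.

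\emph{Step 4: smoothing.} We add noise to hide the remaining dependence on single outputs, an idea from differential privacy \cite{DMNS}. Let $G$ be an independent standard Gaussian. Let $K$ be $\lfloor\Psi+G-\log n\rfloor$ clipped to $[0,n]$, and put $U=B^{K\Delta}$. Then $\E K\ge\E\Psi-\log n-2$.

By Step 2, the events $K>\Psi$ and $K>\Psi_s$ have negligible probability, uniformly given $\tau$. By Step 3 and Fano's inequality, $H(U|K,\cO,\Phi)$ and $H(U|K,\cO_s,\Phi)$ are negligible, again uniformly given $\tau$. Let $\hat\Psi_s\in[0,n]$ be the estimate of $\Psi_s$ from Step 3. Conditionally on each value of $\tau$, the capacity bound for the Gaussian channel gives
\[
I(K;Y_s|\cO_s,\Phi)\le I(\Psi+G;\Psi\,|\,\cO_s,\Phi)\le\tfrac12\E(\Psi-\hat\Psi_s)^2 .
\]
Since $\E\tau$ is polynomial in $n$, \eqref{eq:stable} yields
\begin{equation}\label{eq:infl}
\sum_sI(U;Y_s|\cO_s,\Phi)=O(n^{3/5}),
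\end{equation}
where the event $s>\tau$ contributes zero.

A string of $j$ segments is a prefix of $B$ with probability at most $2^{-j(\Delta-r)}$ given $\Phi$. Hence $H(U|\Phi)\ge(\Delta-r)\E K\log2$. Since $H(\tau)+H(K)=O(\log n)$,
\begin{equation}\label{eq:IU}
I(U;Y^\tau|\tau,\Phi)\ge(\Delta-r)\,\E K\log2-O(\log n).
\end{equation}

\emph{Step 5: chain rule.} Condition on $(\tau,\Phi)$, and write $Y_{\sim s}=(Y_{<s},Y_{>s})$ for the other outputs up to time $\tau$. Then
\begin{align*}
I(U;Y_s|Y_{<s})&\le I(Y_{>s};Y_s|Y_{<s})+I(U;Y_s|Y_{\sim s}),\\
I(B;Y_s|Y_{<s})&=I(Y_{>s};Y_s|Y_{<s})+I(B;Y_s|Y_{\sim s}).
\end{align*}
The second line is an equality because the outputs are independent given $B$, and its last term is the mean of $I(q_s)$. Subtract, sum over $s$, and use \eqref{eq:infl}:
\[
I(U;Y^\tau|\tau,\Phi)\le I(B;Y^\tau|\tau,\Phi)-\E\sum_{s\le\tau}I(q_s)+O(n^{3/5}).
\]
The right side is $O(n)$ by Lemma~\ref{lm:red}(b), whose proof does not use the present lemma. So \eqref{eq:IU} gives $r\,\E K=O(n^{3/5})$. Combining the last display with \eqref{eq:IU} and \eqref{eq:length} proves \eqref{eq:dtc}.

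\section{Proof of Lemma \ref{lm:red}}\label{app:red}
(a) With $t=\tau_k$,
\[
e^{-J_k}=\sum_{x^t}\Pr[X^t=x^t|\tau=t,\Phi]\prod_{s\le t}\frac{dW_{x_s}/dQ}{dW_{X_s}/dQ}(Y_s).
\]
Given $\omega$, the weights and the factors at non-wearing positions are fixed. The factor at the $i$th wearing position is $1$, or $e^{-\xi_i}$ in mode (W), or $2e^{-\xi_i}-1$ in mode (D). Each is nonnegative and nonincreasing in $\xi_i$.

Since $M_T$ and $J_T$ are log-likelihood ratios, $\E e^{-M_T}\le1$ and $\E e^{-J_T}\le1$. Their sum $Z_T$ has all moments, so both have all moments. This remains true given $T=k$.

(b) The first identity is $\E J_T=\E Z_T-\E M_T$, and $\E M_T\ge0$ by Jensen's inequality. For $s\le\tau$, $J_T$ is the sum of $\imath_{q_s}(X_s,Y_s)$ and a term that does not involve $Y_s$. Also $X_s$ is Bernoulli$(q_s)$ given $\Phi$, $\tau$, and the other outputs up to time $\tau$. Hence
\[
\E\big[J_T\big(\xi(X_s,Y_s)-C\,1\{X_s\text{ is wearing}\}\big);\,s\le\tau\big]=\E[v(q_s);\,s\le\tau].
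\]
The left sides sum to $\E[J_T(Z_T-CT)]=\E\Gamma_T$.

(c) The variance bound follows from the Efron--Stein inequality \cite[Thm.~3.1]{BLM}. In mode (W), $M_{k'}$ is $1$-Lipschitz in each $\xi_s$. In mode (D), it depends on $Y_s$ only through the term $\log\frac{dW_q}{dQ}(Y_s)$, where $q$ is the posterior of $X_s$ given $\Phi$ and the other outputs up to time $k'$. This term has bounded second moment by the argument of Step 2 in Appendix~\ref{app:dtc}.

Next let $\tilde M(t)=\log\frac{dP_{Y^t|\Phi}}{dQ^t}(Y^t)$, with $\tilde M(0)=0$. The process $e^{-\tilde M(t)}$ is a positive supermartingale. The maximal inequality and a union bound show that
\[
\Omega=\max_{t\le N+k_p}\ \sup_{t'\ge t}\big(\tilde M(t)-\tilde M(t')\big)
\]
satisfies $\Pr[\Omega>y]\le(N+k_p+1)e^{-y}$. Thus $\E\Omega=O(\log n)$. By Bayes' rule,
\[
M_T-\tilde M(\tau)=\log\frac{\Pr[\tau=t|Y^t,\Phi]}{\Pr[\tau=t|\Phi]}\bigg|_{t=\tau}.
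\]
It follows that $\E e^{\tilde M(\tau)-M_T}\le1$. Bounding the numerator by one also gives
\[
\Pr[T=k,\ M_T-\tilde M(\tau)>y]\le(N+k+1)e^{-y}.
\]
For $k_0\le k\le k_p$ we have $\Pr[T=k]\ge c/n$, and $T$ is independent of $(B,\Phi,Y^\infty)$. Hence $\Pr[|M_k-\tilde M(\tau_k)|>y]\le n^{O(1)}e^{-y}$, and
\begin{equation}\label{eq:close}
\E|M_k-\tilde M(\tau_k)|=O(\log n).
\end{equation}
Together with $\tilde M(\tau_k)-\tilde M(\tau_{k'})\le\Omega$, this proves (c).

(d) Jensen's inequality gives $\E M_T\ge\E\tilde M(\tau)$. By telescoping,
\[
\tilde M(\tau)\ge\sum_{i=1}^p1\{T\ge k_i\}\big(\tilde M(\tau_{k_i})-\tilde M(\tau_{k_{i-1}})\big)-2\Omega .
\]
Take expectations, using the independence of $T$ and \eqref{eq:close}.

\section{Proof of Lemma \ref{lm:gauss}}\label{app:gauss}
The statement is invariant under shifting the $\zeta_s$. We therefore take their mean to be $\delta$, and we extend the walk to all times. Let $\mathsf Z^*_t=\max_{0\le s\le t}\mathsf Z_s$, attained at the almost surely unique time $g_t$. Call $t$ a \emph{record} if $g_t=t$. Put
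\[
A_t=t-g_t,\qquad D_t=\mathsf Z_t^*-\mathsf Z_t,\qquad R_t=D_t+\delta A_t,\qquad H_t=\mathsf Z^*_t-\mathsf M_t .
\]
Then $\mathsf Z_t-\mathsf M_t=H_t-D_t$. Since $\partial D_t/\partial\zeta_s=-1\{g_t<s\le t\}$, Gaussian integration by parts gives
\begin{equation}\label{eq:split}
\Cov(\mathsf Z_t-\mathsf M_t,\mathsf Z_t)=\E A_t+\Cov(H_t,\mathsf Z_t).
\end{equation}
We show that the last term has a nonnegative sum over $t$, apart from boundary terms.

\emph{Step 1: the running maximum.} Reversing time, $(D_t,A_t)$ has the law of the maximum and the maximizer of $-\mathsf Z$ on $[0,t]$. In this representation the pair increases with $t$ to a limit $(D_\infty,A_\infty)$, and equals that limit once $t\ge A_\infty$. The martingales $e^{-2\delta\mathsf Z_k}$ and $e^{-\delta\mathsf Z_k+\delta^2k/2}$ give $\Pr[D_\infty>y]\le e^{-2\delta y}$ and $\Pr[A_\infty\ge u]\le e^{-\delta^2u/2}$. With $\mu=\E(D_\infty+\delta A_\infty)$, it follows that
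\begin{equation}\label{eq:R}
\mu\le c/\delta,\qquad\|R_t\|_4\le c/\delta,\qquad0\le\mu-\E R_t\le c\delta^{-1}e^{-\delta^2t/4}.
\end{equation}
By Sparre Andersen's principle \cite[Sec.~XII.8]{Feller}, the maximizer of $-\mathsf Z$ has the law of the number of its positive partial sums. Comparison with an integral gives $\E A_\infty=\sum_{k\ge1}\Pr[\mathsf Z_k<0]\ge\frac12(\delta^{-2}-1)$. The tail bound on $A_\infty$ now yields
\begin{equation}\label{eq:age}
\sum_{t<\ell}\E A_t\ge\frac\ell2(\delta^{-2}-1)-c\delta^{-4}.
\end{equation}

\emph{Step 2: increments before the last record.} We use Efron's theorem \cite{Efron}: if $U_1,U_2$ are independent with log-concave densities and $F$ is nondecreasing in each argument, then $\E[F(U_1,U_2)|U_1+U_2=y]$ is nondecreasing in $y$.

Let $\mathcal B_g=\{\mathsf Z_1>0,\ldots,\mathsf Z_g>0\}$. Given $\mathcal B_g$, the variable $\mathsf Z_g$ has a log-concave density, because convolution and restriction to a half-line preserve log-concavity. We claim that $\E[F(\zeta^g)|\mathcal B_g,\mathsf Z_g=y]$ is nondecreasing in $y>0$ for every bounded, coordinatewise nondecreasing $F$. This is clear for $g=1$. For larger $g$, the function
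\[
(y',z)\mapsto\E[F(\zeta^{g-1},z)\,|\,\mathcal B_{g-1},\mathsf Z_{g-1}=y']
\]
is nondecreasing in both arguments by induction. Efron's theorem, applied to $\mathsf Z_{g-1}$ and $\zeta_g$ given $\mathcal B_{g-1}$, proves the claim. Consequently $\Cov(F,\mathsf Z_g|\mathcal B_g)\ge0$. This extends to square-integrable $F$ by truncation. By reversing the increments, it also holds with $\mathcal B_g$ replaced by the event that $g$ is a record.

Let $\mu(g)=\E[\mathsf Z_g-\delta g|\mathcal B_g]$, with $\mu(0)=0$. Condition on $g_t=g$ and on $\zeta_{g+1},\ldots,\zeta_t$. The first $g$ increments are then conditioned only on $g$ being a record. The values of $D_t$ and $R_t$ are fixed, so $H_t=(\mathsf Z_t-\mathsf M_t)+D_t$ is nondecreasing in these increments. Since $\mathsf Z_t-\delta t=(\mathsf Z_g-\delta g)-R_t$, we obtain
\begin{equation}\label{eq:pre}
\Cov(H_t,\mathsf Z_t)\ge\E\big[H_t(\mu(g_t)-R_t)\big],\qquad\E\mu(g_t)=\E R_t .
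\end{equation}

Let $\sigma=\min\{k\ge1:\mathsf Z_k\le0\}$. Optional stopping gives
\[
\mu(g)=\frac{\E[\delta\sigma-\mathsf Z_\sigma;\,\sigma\le g]}{\Pr[\sigma>g]},
\]
which is nonnegative and nondecreasing in $g$. Since $g_t\to\infty$, \eqref{eq:R} and \eqref{eq:pre} show that its limit is $\mu$. Using $H_t\le\mathsf Z_t^*$ and the Cauchy--Schwarz inequality,
\[
\E\big[H_t(\mu-\mu(g_t))\big]\le\|\mathsf Z_t^*\|_2\sqrt{\mu(\mu-\E R_t)}\le c(\delta t+\sqrt t)\,\delta^{-1}e^{-\delta^2t/8}.
\]
These bounds sum to at most $c\delta^{-4}$, so
\begin{equation}\label{eq:pre2}
\sum_{t<\ell}\Cov(H_t,\mathsf Z_t)\ge\sum_{t<\ell}\E[H_t(\mu-R_t)]-c\delta^{-4}.
\end{equation}

\emph{Step 3: increments after the last record.} Let $\nu_t$ be the first record strictly after $t$, and define
\[
G_t=\E\Big[\sum_{u=t}^{\nu_t-1}(R_u-\mu)\,\Big|\,\zeta^t\Big].
\]
Records divide the walk into i.i.d.\ cycles. Since $\E R_t\to\mu$, the renewal reward theorem shows that the sum of $R_u-\mu$ over a cycle has mean zero. Thus $G_t=0$ when $t$ is a record.

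We claim that $G_t\ge0$ always. Restart the walk at time $t$, and let $R'_u$ be the quantity $R_u$ computed for the restarted walk. For $t+u<\nu_t$, restarting can only decrease the distance below the maximum and the time since the maximum, so $R_{t+u}\ge R'_u$. Moreover, $\nu_t-t$ is the first time that the restarted walk exceeds $D_t$. It is therefore the end of a number of complete cycles of that walk, and this number is a stopping time with finite mean. By Wald's identity, $\sum_{u<\nu_t-t}(R'_u-\mu)$ has conditional mean zero, which proves the claim.

Since $t+u<\nu_t$ is equivalent to $A_{t+u}\ge u$, we also have
\[
\|G_t\|_2\le\sum_{u\ge0}\|R_{t+u}\|_4\Pr[A_{t+u}\ge u]^{1/4}\le c\delta^{-3}.
\]

Because $G$ vanishes at records, $\mu-R_t=\E[G_{t+1}|\zeta^t]-G_t$. Summation by parts gives
\[
\sum_{t<\ell}\E[H_t(\mu-R_t)]=\E[H_\ell G_\ell]-\sum_{t<\ell}\E[(H_{t+1}-H_t)G_{t+1}].
\]
If $t+1$ is a record, then $G_{t+1}=0$. Otherwise $H_{t+1}-H_t=\mathsf M_t-\mathsf M_{t+1}\le0$. So the right side is at least $\E[H_\ell G_\ell]$.

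Finally, $\E H_\ell\ge\delta\ell-\E\mathsf M_\ell\ge0$, and $\Var\mathsf Z_\ell^*\le\ell$ by the Gaussian Poincar\'e inequality \cite[Thm.~3.20]{BLM}. Hence
\[
\E[H_\ell G_\ell]\ge\Cov(H_\ell,G_\ell)\ge-c\delta^{-3}\big(\sqrt\ell+\sqrt{\Var\mathsf M_\ell}\big).
\]
Together with \eqref{eq:split}, \eqref{eq:age}, and \eqref{eq:pre2}, this proves \eqref{eq:gauss}.

\section{Proof of Lemma \ref{lm:general}}\label{app:general}
Choose $\ell$ so large that the last two terms of \eqref{eq:gauss} total at most $\ell/2$ in absolute value whenever the parameter of that lemma is at least $\delta/2$ and $\Var\mathsf M_\ell\le2\ell/\delta^2$. Suppose that \eqref{eq:general} fails along a sequence $b\to\infty$.

The covariances in \eqref{eq:general} are nonnegative by monotonicity, and $\E\mathsf M_\ell\ge-\sum_i\E(\mathsf M_{i-1}-\mathsf M_i)^+$. Therefore this last sum tends to zero, $\Var\mathsf M_\ell\le2\ell/\delta^2$ for large $b$, and all the means and variances of the $\mathsf M_i$ are bounded. Let $\zeta_i=\mathsf Z_i-\mathsf Z_{i-1}$. Along a subsequence, $(\zeta_i,\mathsf M_i)_{i\le\ell}$ converges in law to some $(\zeta_i^\infty,\mathsf M_i^\infty)_{i\le\ell}$, where the $\zeta^\infty_i$ are independent standard Gaussians. The means and covariances in \eqref{eq:general} converge, because $\mathsf M_i$ is bounded in $L^2$ and $\mathsf Z_i$ in $L^4$.

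Put $\bar{\mathsf M}_i=\E[\mathsf M_i^\infty|\zeta_1^\infty,\ldots,\zeta_\ell^\infty]$. This sequence is nondecreasing in $i$. Its $i$th term depends only on the first $i$ Gaussians, since the later ones are independent of $(\mathsf M_i^\infty,\zeta_1^\infty,\ldots,\zeta_i^\infty)$. Conditioning preserves the means and covariances above, and $\Var\bar{\mathsf M}_\ell\le2\ell/\delta^2$.

It remains to check that $\bar{\mathsf J}=\zeta_1^\infty+\cdots+\zeta_i^\infty-\bar{\mathsf M}_i$ is coordinatewise nondecreasing. Before passing to the limit, write $\mathsf J=\mathsf Z_i-\mathsf M_i$, and let $\varphi=\varphi(\zeta^i)$ be smooth, nonnegative, and compactly supported. For $s$ in block $j\le i$, let $e_s=(\xi_s-C)/\sqrt{\rho b}$. Let primes denote replacement of $\xi_s$ by an independent copy. Exchangeability gives
\begin{align*}
\E[e_s\mathsf J\varphi]&=\tfrac12\E[(e_s-e_s')(\mathsf J-\mathsf J')\varphi']+\tfrac12\E[(e_s-e_s')\mathsf J(\varphi-\varphi')]\\
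&\ge\tfrac12\E[(e_s-e_s')^2\,\mathsf J\,\partial_j\varphi]-c_\varphi\,\E[|\mathsf J|\,|e_s-e_s'|^3],
\end{align*}
where we used the monotonicity of $\mathsf J$ and Taylor's formula. Summed over the block, $\frac12\sum_s(e_s-e_s')^2\to1$ and $\sum_s|e_s-e_s'|^3\to0$ in $L^2$. In the limit, $\E[\bar{\mathsf J}(\zeta^\infty_j\varphi-\partial_j\varphi)]\ge0$. This says that $\partial_j\bar{\mathsf J}\ge0$ in the sense of distributions. By mollification, $\bar{\mathsf J}$ has a coordinatewise nondecreasing version.

Let $x=\E\bar{\mathsf M}_\ell/\ell$. The assumed failure of \eqref{eq:general} gives $0\le x\le3\delta/2$. Apply Lemma~\ref{lm:gauss} with parameter $\delta'=\max\{x,\delta/2\}$. The limit of the first two terms of \eqref{eq:general} is at least
\[
\frac1{2\delta'^2}-1+\frac x{\delta^3}\ge\frac3{2\delta^2}-1 .
\]
The inequality is immediate if $x<\delta/2$, and otherwise it is the arithmetic--geometric mean inequality. Since $\mathcal R\ge0$, this is a contradiction.

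\section{Proof of Lemma \ref{lm:kappa}}\label{app:kappa}
Concavity gives $I(q)\ge cq(1-q)$. In mode (W), $|\imath_q(1,y)|=|\log(q+(1-q)e^{-\xi})|\le(1-q)e^{|\xi|}$ with $\xi=\xi(1,y)$, so $v(q)\le cq(1-q)$. In mode (D), $\xi(X,Y)$ is bounded. The negative part of $\imath_q(x,y)$ is at most $\Pr[X\ne x]\,W_{1-x}(y)/W_x(y)$, so its mean is at most $2q(1-q)$. Thus $v(q)\le c\,\E|\imath_q|\le c\,(I(q)+4q(1-q))$. In both modes $\kappa>0$. Below, $\pi=\Pr[X=1|Y]$.

(a) Here $C=a^2/2$ and $\rho=a^2$. The derivative of $\imath_q(1,\cdot)$ with respect to $\xi$ is $1-\pi$. Gaussian integration by parts gives $v(q)=\rho\,\E[X(1-\pi)]=\rho\,\mathrm{mmse}(a^2)$, where $\mathrm{mmse}(s)$ is the minimum mean-square error of $X$ at signal-to-noise ratio $s$. By \cite{GSV1}, $I(q)=\frac12\int_0^{a^2}\mathrm{mmse}(s)\,ds\ge C\,\mathrm{mmse}(a^2)$.

(b) Let $\hat\lambda=\E[\lambda_X|Y]$, $u=\log(\hat\lambda/\lambda_0)$, and $u_1=\log(\lambda_1/\lambda_0)$. Then $\rho=\lambda_1u_1^2$ and $\imath_q(1,Y+1)-\imath_q(1,Y)=u_1-u$. Under $W_1$ we have $\Cov(g(Y),Y)=\lambda_1\E[g(Y+1)-g(Y)]$, and so $v(q)=\rho\,\E[\pi(1-u/u_1)]$.

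For the channel $\mathrm{Poisson}(t\lambda_X)$, the derivative of mutual information in $t$ is $\E[\lambda_X\log\lambda_X-\hat\lambda_t\log\hat\lambda_t]$, where $\hat\lambda_t$ is the conditional mean of $\lambda_X$ at exposure $t$ \cite{GSV2}. This derivative is nonincreasing by Jensen's inequality, so $I(q)$ is at least its value at $t=1$. With the convex function $\psi(u)=u/(1-e^{-u})$, that value is
\[
(\lambda_1-\lambda_0)\,\E[\pi(\psi(u_1)-\psi(u))]\ge(\lambda_1-\lambda_0)(\psi(u_1)-\psi(0))\,\E[\pi(1-u/u_1)]=\frac{C\,v(q)}\rho .
\]

(c) Let $p=p_0+q(p_1-p_0)$, and let $z,z_0,z_1$ be the logits of $p,p_0,p_1$. Let $g(z)$ be the average of the logit function over $[p_0,p]$. For any $0<p_0<p_1<1$, direct calculation gives
\begin{equation}\label{eq:binary}
\frac{v(q)}\rho=q\,\frac{z_1-z}{z_1-z_0},\qquad\frac{I(q)}C=q\,\frac{g(z_1)-g(z)}{g(z_1)-z_0}.
\end{equation}
It suffices to show that $(g(z)-z_0)/(z-z_0)$ is nondecreasing in $z$. This ratio is the mean of $t\in[0,1]$ under the density proportional to $s_t(1-s_t)$, where $s_t$ has logit $z_0+t(z-z_0)$. Its derivative in $z$ is $\Cov(t,\,t(1-2s_t))$. The derivative of $t(1-2s_t)$ in $t$ is at least $1-2p_1-2(z_1-z_0)p_1(1-p_1)\ge0$, so the covariance is nonnegative.

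(d) With $H_2$ the binary entropy, $I(q)/C=v(q)/\rho=H_2(q)/\log2$.

For the BSC, $z_1=-z_0=\lambda$ and $g(z_1)=0$. By \eqref{eq:binary}, we must show that $-2g(z)\ge(\lambda-z)\lambda/\sinh\lambda$. Put $y=2p-1$ and $y_1=1-2\varepsilon$. Since $x/\sinh x$ decreases for $x>0$, we have $\operatorname{artanh}w\ge\frac\lambda{\sinh\lambda}\cdot\frac w{1-w^2}$ on $[0,y_1]$. Also, the mean of $1/(1-w^2)$ on $[|y|,y_1]$ with weight $w$ is at least its uniform mean on $[y,y_1]$. Therefore
\[
-2g(z)=\frac4{y_1+y}\int_{|y|}^{y_1}\operatorname{artanh}w\,dw\ge\frac\lambda{\sinh\lambda}\int_y^{y_1}\frac{2\,dw}{1-w^2}=\frac\lambda{\sinh\lambda}(\lambda-z).
\]

\end{document}
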